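# One exponential moment suffices: a short proof of the localization guarantees for the MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munier, Soubies and Weiss gave conditions under which the maximum likelihood estimator (MLE) locates a point source in white Gaussian noise to a prescribed accuracy. We give a self-contained proof of their sufficient conditions in about one page. It compares the model with a linear one, evaluates a Gaussian integral and applies Markov's inequality. It uses no chaining, covering, peeling or concentration inequality. The universal constant becomes explicit and an iterated logarithm disappears. Two boundary cases of the original statement are false as printed, and we prove corrected versions. We also shorten the proof of the necessary conditions.

## 1. Introduction

A point source at $\bar x\in\mathbb R^D$, blurred by a kernel $h\in C^2(\mathbb R^D)$ and sampled at $Z=(z_1,\dots,z_M)$, produces the data
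$$y=h(Z-\bar x)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}),$$
where $h(Z-x)=(h(z_m-x))_m$. We choose coordinates in which $\bar x=0$ and set $F(x)=h(Z-x)-h(Z)$. Over a compact domain $\Omega$ containing the source, the MLE is any measurable choice of
$$\hat x\in\operatorname*{argmin}_{x\in\Omega}\ell_\varepsilon(x),\qquad \ell_\varepsilon(x)=\tfrac12\|F(x)-\varepsilon\|^2 .$$
The main theorem of Munier, Soubies and Weiss [1, Theorem 4.1] gives noise levels at which the error $\|\hat x\|$ is at most $r$ with high probability. Their motivation is single molecule microscopy.

**Contributions and outline.** We derive that theorem from one inequality. If $F$ is $L$-Lipschitz on $\Omega$, then
$$\boxed{\ \mathbb E\exp\left(\frac{\|F(\hat x)\|^2-\eta L^2\|\hat x\|^2}{8\sigma^2}\right)\le\left(1+\frac1\eta\right)^{D/2}\quad\text{for all }\eta>0.\ }\tag{1}$$

1. Appendix A proves (1) from scratch and deduces the sufficient conditions, with constant $c=5$ and without the term $\ln I$ of [1].
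2. The theorem in [1] lists three alternatives. We obtain the first, which is the general one, in full. The other two each drop a condition, and each needs a proviso (Section 4.4).
3. Appendix B gives a short proof of the necessary conditions, in the form derived in [1, Appendix E].

**Notation.** Norms are Euclidean, $\mathcal B_r$ is the closed ball of radius $r$ about $0$, and $\Omega\subseteq\mathcal B_R$. We write $\varepsilon=\sigma g$, and $g'$ is a standard Gaussian vector in $\mathbb R^D$ independent of $g$. The standard normal distribution function is $\Phi$.

## 2. A brief tour of existing proofs

**Peeling and chaining.** The proof in [1, Appendix D] cuts $\mathcal B_R$ into annuli with doubly exponential radii. On each annulus it estimates covering numbers, evaluates Dudley's entropy integral and applies Gaussian concentration. A union bound then combines the annuli. We know of no later proof of this theorem.

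**Penalized exponential bounds.** Studying the MLE through the square root of the likelihood ratio is classical [2]. The results closest to (1) are those of Golubev and Spokoiny [3] and Spokoiny [4, Theorems 2.2 and 2.8]. The plan of bounding a penalized exponential moment and applying Markov's inequality is found there, and [4] includes the quadratic penalty. The bounds in [4] cover far more general models. They rest on a separate theory of maxima of random fields, involve the entropy of the unit ball, and lose a factor $\varrho<1$ in the exponent. Grünwald and Mehta [5] bound risks by related weighted Shtarkov integrals.

**Gaussian comparison.** Our only lemma, Lemma A.1, is known. With equal weights it is Mourtada's comparison theorem for the Wills functional [6, Theorem 4.1]. With general weights it is contained in the ordering of Hüsler–Reiss distributions by Corradini and Strokorb [7, Theorem 4.7]. We prove it in full by the interpolation method of Slepian and Kahane [8], smoothing the maximum as Chatterjee does [9].

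What we add is the observation that this lemma, with Gaussian weights, reduces the penalized moment to an explicit integral. We have not found this use of it in the literature.

## 3. Preliminary facts

### 3.1. The basic inequality

Since $0\in\Omega$, we have $\ell_\varepsilon(\hat x)\le\ell_\varepsilon(0)$, that is,
$$\|F(\hat x)\|^2\le2\sigma\langle F(\hat x),g\rangle.\tag{2}$$
The sufficient conditions use nothing else about the estimator.

### 3.2. Every smooth map comes from a kernel

This fact is needed only for the counterexamples. Let $F:\mathbb R^D\to\mathbb R^M$ be any $C^2$ map with $F(0)=0$. Take a smooth $\chi:\mathbb R^D\to[0,1]$ supported in $\mathcal B_{R+1}$ and equal to $1$ exactly on $\mathcal B_R$. Take a constant $F_0>\max_{m\ge1}\sup|\chi F_m|$ and points $z_0,\dots,z_M$ more than $2R+2$ apart. The kernel
$$h(z)=\sum_{m=0}^M(\chi F_m)(z_m-z)$$
satisfies $h(z_m-x)=F_m(x)$ on $\mathcal B_R$. The extra sample $z_0$ has no effect on the MLE, and it makes $\ell_0$ positive outside $\mathcal B_R$.

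## 4. Main results

### 4.1. Assumption and geometrical quantities

As in [1], $L$ is the Lipschitz constant of $F$ on $\mathcal B_R$, $\Lambda$ is the diameter of $F(\mathcal B_R)$, and $R_L=\Lambda/L$. Identifiability enters through constants $\mu,R_\mu>0$ such that
$$\|F(x)\|\ge\mu\min(\|x\|,R_\mu)\qquad\text{for }x\in\mathcal B_R.\tag{3}$$
This is inequality (11) of [1]. We set
$$\kappa=\frac L\mu,\qquad \theta=\frac{\Lambda}{\mu R_\mu}=\frac{\kappa R_L}{R_\mu},\qquad q=\frac{3R}{R_L}.$$
By (3), $\kappa\ge1$, and $\theta\ge1$ whenever $R\ge R_\mu$. Since $\Lambda\le2LR$, we always have $R\ge R_L/2$, so $q\ge3/2$.

### 4.2. The main results

**Theorem 4.1 (Sufficient conditions).** *Assume (3). Let $\rho>0$, $0<r\le R$ and $c=5$, and consider the conditions*
$$\frac{4\sigma L}{\mu^2}\left(c\sqrt D+\rho\right)\le r,\tag{Cond$_1$}$$
$$\frac{2\sigma L}{\mu^2}\left(c\sqrt{D\ln(3R/R_L)}+\rho\right)\le\frac{R_\mu^2}{R_L}.\tag{Cond$_2$}$$
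*Then $\mathbb P(\|\hat x-\bar x\|\le r)\ge1-e^{-\rho^2/2}$ in each of the following cases:*

- *(a) $\mathrm{Cond}_1$ and $\mathrm{Cond}_2$ hold;*
- *(b) $\mathrm{Cond}_1$ holds and $R\le R_\mu$;*
- *(c) $\mathrm{Cond}_2$ holds, $r\ge R_\mu/2$ and $\theta r\ge R_\mu$.*

The proof is in Appendix A.

**Theorem 4.2 (Necessary conditions).** *Assume that $\Omega=\mathcal B_R$, $R>R_\mu$ and*
$$\|F(x)-F(x')\|\ge\mu\min(\|x-x'\|,R_\mu)\qquad\text{for }x,x'\in\mathcal B_R.\tag{4}$$
*Let $c\ge1$, $\rho_1,\rho_2\ge0$ and $0<r\le R$. Then $\mathbb P(\hat x\notin\mathcal B_r)\ge1-e^{-\rho_2^2/2}$ under either of the conditions*
$$r<\frac{\frac{\sqrt{\ln2}}8\mu\sqrt{D-1}-\rho_2L}{L(c\sqrt D+\rho_1)}\min\left(R_\mu,\ \sigma\frac{\sqrt{\ln2}}4\frac{\mu}{L^2}\sqrt{D-1}\right),\tag{Cond$_1'$}$$
$$\sigma\sqrt{\ln\frac R{R_\mu}}>\frac{\Lambda^2+2\sigma(\rho_2\Lambda+cLr\sqrt D+\rho_1)}{\mu R_\mu\sqrt D}.\tag{Cond$_2'$}$$

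The proof is in Appendix B.

### 4.3. An informal proof

At each fixed $x$, the square root of the likelihood ratio has mean $e^{-\|F(x)\|^2/8\sigma^2}$. At $\hat x$ it is at least $1$. We divide it by its mean, multiply by a Gaussian weight in $x$, and take the supremum over $x$.

The expectation of this supremum can only grow when the points $F(x)$ move apart. We may therefore replace $F(x)$ by $Lx$. The exponent is then a quadratic in $x$, and completing the square gives (1). One value of $\eta$ handles all distances from $r$ to $R_\mu$ at once, and a second handles the rest of the domain.

### 4.4. Comparison with the original statements

**The first alternative.** In [1], $c$ is unspecified, and both conditions contain $\sqrt{\rho^2+2\ln I}$ in place of $\rho$. Here $I=\lceil\log_2(1+\log_2(R_\mu/r))\rceil$, taken to be $1$ for $r\ge R_\mu/2$ in their proof. Those conditions imply ours. Hence case (a) contains their first alternative, without its restriction $r\le R_\mu/2$.

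**The other two alternatives.** These cannot be proved as printed.

**Proposition 4.1.** *For any value of $c$, neither of the following hypotheses of [1, Theorem 4.1] implies its conclusion:*

- *$r\le R_\mu/2$, $R\le R_L/2$ and $\mathrm{Cond}_1$;*
- *$r\ge R_\mu/2$ and $\mathrm{Cond}_2$.*

The counterexamples are in Appendix C.

The first of these hypotheses concerns only the equality case $\Lambda=2LR$. By (b), it is sufficient when $R\le R_\mu$. It is also sufficient when $D=1$, because $F$ is then linear on $\mathcal B_R$ and (3) holds with $R_\mu=R$.

For the second, the proviso $\theta r\ge R_\mu$ in (c) is automatic when $r\ge R_\mu$. It is also automatic when $R_\mu\le R_L/2$, which is assumed during the proof in [1, Appendix D.2]. No proviso is needed if the factor $2$ in $\mathrm{Cond}_2$ is replaced by $8$: apply (c) with $R_\mu/2$ in place of $R_\mu$.

**The necessary conditions.** Under each condition, [1, Appendix E] derives the probability $1-e^{-\rho_1^2/2}-e^{-\rho_2^2/2}$, which Theorem 4.2 improves. Under $\mathrm{Cond}_1'$, the printed statement has $\Phi(\rho_2)$ where its proof, at (E.6), has $e^{-\rho_2^2/2}$. Our bound implies that variant for $\rho_2\ge3/4$. We do not prove it for smaller $\rho_2$.

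### 4.5. Notable consequences

The term $\ln I$ is unnecessary in every dimension, as the authors of [1] suspected.

The proof also gives more than Theorem 4.1. By (A.2) and (A.3) below, for $r\le R_\mu$ the error is at most $r$ with probability at least $1-2e^{-\rho^2/2}$ as soon as
$$\frac{\mu r}{2\sigma}\ge\sqrt D+\sqrt{\rho^2+2D\ln(1+\kappa)},\qquad \frac{\mu R_\mu}{2\sigma}\ge\sqrt D+\sqrt{\rho^2+2D\ln\left(1+\frac{\kappa R}{R_\mu}\right)}.$$
The conditioning, which enters [1, (22)] linearly through $\kappa$ and $\theta$, now appears only inside logarithms. A logarithmic dependence of this kind also occurs in [4, Theorem 2.8].

# Appendices

## A. Proof of Theorem 4.1

### A.1. A comparison lemma

**Lemma A.1.** *For $1\le i\le n$, let $a_i\in\mathbb R$, $v_i\in\mathbb R^M$ and $u_i\in\mathbb R^D$. If $\|v_i-v_j\|\le\|u_i-u_j\|$ for all $i,j$, then*
$$\mathbb E\max_i e^{a_i+\langle v_i,g\rangle-\|v_i\|^2/2}\le\mathbb E\max_i e^{a_i+\langle u_i,g'\rangle-\|u_i\|^2/2}.$$

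*Proof.* Fix $\beta>1$ and let $f(\xi)=(\sum_ie^{\beta\xi_i})^{1/\beta}$. For $i\ne j$,
$$\partial_{ij}f=(1-\beta)f^{1-2\beta}e^{\beta(\xi_i+\xi_j)}\le0.$$
Adding $s$ to every coordinate multiplies $\partial_if$ by $e^s$, so $\sum_j\partial_{ij}f=\partial_if$.

Set $C_{ij}=\langle v_i,v_j\rangle-\langle u_i,u_j\rangle$ and
$$X_i(t)=a_i+\sqrt t\,\langle v_i,g\rangle+\sqrt{1-t}\,\langle u_i,g'\rangle-\tfrac t2\|v_i\|^2-\tfrac{1-t}2\|u_i\|^2.$$
Since $f$ and its derivatives grow at most exponentially, Gaussian integration by parts gives, for $0<t<1$,
$$\frac{d}{dt}\mathbb Ef(X(t))=\frac12\mathbb E\Big[\sum_{i,j}C_{ij}\partial_{ij}f-\sum_iC_{ii}\partial_if\Big]=\frac14\sum_{i\ne j}(2C_{ij}-C_{ii}-C_{jj})\,\mathbb E\,\partial_{ij}f .$$
This is nonpositive, because $2C_{ij}-C_{ii}-C_{jj}=\|u_i-u_j\|^2-\|v_i-v_j\|^2\ge0$. Thus $\mathbb Ef(X(1))\le\mathbb Ef(X(0))$. Let $\beta\to\infty$, using $\max_ie^{\xi_i}\le f(\xi)\le n^{1/\beta}\max_ie^{\xi_i}$. ∎

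### A.2. Proof of inequality (1)

Put $v(x)=F(x)/2\sigma$ and $u(x)=Lx/2\sigma$. By (2), $\|v(\hat x)\|^2\le\langle v(\hat x),g\rangle$. Therefore
$$\begin{aligned}
\mathbb E\,e^{(\|v(\hat x)\|^2-\eta\|u(\hat x)\|^2)/2}
&\le\mathbb E\sup_{x\in\Omega}e^{\langle v(x),g\rangle-\|v(x)\|^2/2-\eta\|u(x)\|^2/2}\\
&\le\mathbb E\sup_{u\in\mathbb R^D}e^{\langle u,g'\rangle-(1+\eta)\|u\|^2/2}\\
&=\mathbb E\,e^{\|g'\|^2/(2+2\eta)}=(1+1/\eta)^{D/2}.
\end{aligned}$$
For the second line, apply Lemma A.1 with $a_i=-\eta\|u(x_i)\|^2/2$ to the first $n$ points of a dense sequence $(x_i)$ in $\Omega$. Then let $n\to\infty$ by monotone convergence. ∎

### A.3. Concluding the proof

Let $K>0$ and $A\ge\sqrt D$, and consider the event
$$\mathcal E=\{\|F(\hat x)\|\ge2\sigma A\ \text{ and }\ L\|\hat x\|\le K\|F(\hat x)\|\}.$$
Take $\eta=D/(KA)^2$. On $\mathcal E$, the exponent in (1) is at least $(1-\eta K^2)A^2/2=(A^2-D)/2$. Markov's inequality gives
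$$\mathbb P(\mathcal E)\le\left(1+\frac{K^2A^2}D\right)^{D/2}e^{(D-A^2)/2}\le(1+K)^De^{-(A-\sqrt D)^2/2}.\tag{A.1}$$
The last step uses $\sqrt{1+K^2z^2}\le(1+K)z\le(1+K)e^{z-1}$ for $z=A/\sqrt D\ge1$.

Now let $0<s\le R_\mu$, and suppose that $A=\mu s/2\sigma$ is at least $\sqrt D$. By (3), the choices $K=\kappa$ and $K=\kappa R/s$ yield
$$\mathbb P(s<\|\hat x\|\le R_\mu)\le(1+\kappa)^De^{-(A-\sqrt D)^2/2},\tag{A.2}$$
$$\mathbb P(s<\|\hat x\|)\le(1+\kappa R/s)^De^{-(A-\sqrt D)^2/2}.\tag{A.3}$$
It remains to substitute the two conditions.

*Under $\mathrm{Cond}_1$.* If $r\le R_\mu$, take $s=r$. Then $A\ge2\kappa(5\sqrt D+\rho)$, so $A-\sqrt D\ge9\kappa\sqrt D+\rho$. By (A.2),
$$\mathbb P(r<\|\hat x\|\le R_\mu)\le e^{\kappa D-40\kappa^2D}e^{-\rho^2/2}\le\tfrac12e^{-\rho^2/2}.\tag{A.4}$$
If $r>R_\mu$, this event is empty.

*Under $\mathrm{Cond}_2$.* Let $s\in[R_\mu/2,R_\mu]$ be such that $\tau:=\theta s/R_\mu\ge1$. The condition reads $A\ge\tau(5\sqrt{D\ln q}+\rho)$. Since $\ln q>1/4$, it gives $A-\sqrt D\ge3\tau\sqrt{D\ln q}+\rho$. By Bernoulli's inequality,
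$$1+\frac{\kappa R}s=1+\frac{\tau q}3\Big(\frac{R_\mu}s\Big)^2\le\Big(1+\frac{4q}3\Big)^\tau\le(2q)^\tau .$$
As $q^{7/2}>4$, (A.3) gives
$$\mathbb P(s<\|\hat x\|)\le(2q^{-7/2})^{\tau D}e^{-\rho^2/2}\le\tfrac12e^{-\rho^2/2}.\tag{A.5}$$

If $R\le R_\mu$, then (A.4) proves (a) and (b). If $R>R_\mu$, then $\theta\ge1$, and (a) follows by adding (A.4) to (A.5) with $s=R_\mu$. Case (c) is (A.5) with $s=\min(r,R_\mu)$. There $\tau\ge1$ holds by hypothesis if $r\le R_\mu$, and because $\theta\ge1$ otherwise. ∎

## B. Proof of Theorem 4.2

We use two textbook facts.

- *Sudakov–Fernique* [10, Theorem 7.2.11]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Gaussian concentration* [11, Theorems 3.20 and 5.6]. A $d$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\operatorname{Var}W\le d^2$ and $\mathbb P(W\le\mathbb EW-\rho d)\le e^{-\rho^2/2}$ for $\rho\ge0$. In particular, $\sqrt{D-1}\le\mathbb E\|g'\|\le\sqrt D$.

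Write $w(t)=\mathbb E\sup_{x\in\mathcal B_t}\langle F(x),g\rangle$ for $t\le R$. Comparison with $L\langle x,g'\rangle$ gives $w(r)\le Lr\sqrt D$. Suppose that $\|F(x)-F(x')\|\le d$ on $\mathcal B_t\times\mathcal B_r$. Then
$$W=\sup_{x\in\mathcal B_t}\inf_{x'\in\mathcal B_r}\langle F(x)-F(x'),g\rangle$$
is $d$-Lipschitz in $g$ and has mean $w(t)-w(r)$.

Minimality of $\hat x$ gives $\sigma\langle F(x)-F(\hat x),g\rangle\le\|F(x)\|^2/2\le d^2/2$ for all $x\in\mathcal B_t$. So $\hat x\in\mathcal B_r$ forces $W\le d^2/2\sigma$. By concentration, it suffices to find $t$ and $d$ with
$$w(t)\ge Lr\sqrt D+\rho_2d+\frac{d^2}{2\sigma}.\tag{B.1}$$

**The condition $\mathrm{Cond}_1'$.** Put $a=\frac{\sqrt{\ln2}}8\sqrt{D-1}$ and $t=\min(R_\mu,2a\sigma\mu/L^2)$. The condition implies $Lr\sqrt D+\rho_2Lt<a\mu t$. Hence $r\le t/2$, and we may take $d=3Lt/2$. The right side of (B.1) is then at most $(\frac32+\frac94)a\mu t\le4a\mu t$.

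On $\mathcal B_t$, (4) gives $\|F(x)-F(x')\|\ge\frac\mu2\|x-x'\|$. By Sudakov–Fernique, $w(t)\ge\frac{\mu t}2\sqrt{D-1}\ge4a\mu t$, which proves (B.1).

**The condition $\mathrm{Cond}_2'$.** Take $t=R$ and $d=\Lambda$. Extend $\{0,\pm R_\mu e_1\}$ to a maximal subset of $\mathcal B_R$ with mutual distances at least $R_\mu$. Comparing volumes, it has $N\ge\max(3,(R/R_\mu)^D)$ points.

Let $G_N$ be the maximum of $N$ independent standard normal variables, and put $s=\sqrt{(\ln N)/2}$. By (4), Sudakov–Fernique and the bound $\mathbb EG_N\ge s$,
$$w(R)\ge\frac{\mu R_\mu}{\sqrt2}\,\mathbb EG_N\ge\frac{\mu R_\mu}2\sqrt{D\ln(R/R_\mu)}.$$
Together with $\mathrm{Cond}_2'$, this gives (B.1).

It remains to check that $\mathbb EG_N\ge s$. For $3\le N\le8$, this follows from the classical values $\mathbb EG_3=0.846\ldots$ and $\mathbb EG_4=1.029\ldots$ For $N>8$ we have $s>1$. The function $e^{2z^2}(1-\Phi(z))$ exceeds $1$ at $z=1$, and it increases on $[1,\infty)$ because $\Phi'(z)/(1-\Phi(z))\le z+1/z$. Thus $1-\Phi(s)\ge1/N$. By concavity of $\ln\Phi$,
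$$\ln\Phi(\mathbb EG_N)\ge\mathbb E\ln\Phi(G_N)=-1/N\ge\ln\Phi(s).\qquad∎$$

## C. Proof of Proposition 4.1

By Section 3.2, it suffices to specify $F$. Both examples have $\Omega=\mathcal B_R$, $R_\mu=1$ and $r=1/2$. Thus $I=1$, and the conditions of [1] coincide with ours for the same $c$.

**The first hypothesis.** Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$, with $|\psi'|\le1$ and $\psi(0)>0$. Take $D=2$, $R=n$ and
$$F(x)=\big(2x_1,\ \tanh x_2,\ \psi(x_2-1),\dots,\psi(x_2-n)\big).$$
Then $L=2$ and $\Lambda=4n$, so $R=R_L/2$. Inequality (3) holds with $\mu=1/2$. Fix $\rho,\sigma>0$ satisfying $\mathrm{Cond}_1$, which does not involve $n$.

On $\mathcal B_r$ we have $\ell_\varepsilon(x)-\ell_\varepsilon(0)\ge-(\varepsilon_1^2+\varepsilon_2^2)/2$. At $x=(0,k)$, with $1\le k\le n$, the same difference is at most $1+|\varepsilon_2|-\psi(0)\varepsilon_{k+2}$. The minimum over $k$ tends to $-\infty$ in probability as $n\to\infty$. Hence $\mathbb P(\hat x\in\mathcal B_r)\to0$.

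**The second hypothesis.** Take $D=1$, $R=\mu=1$ and
$$F(x)=x\,(\cos\alpha(x),\sin\alpha(x)),$$
where $\alpha$ is smooth, equals $0$ for $x\le1/2$ and equals $\pi/2$ for $x\ge3/5$. Then $\|F(x)\|=|x|$.

If $|x|\le3/5$ or $|x'|\le3/5$, then $\|F(x)-F(x')\|\le8/5$. Otherwise this distance is at most $\sqrt2$. So $\Lambda\le8/5$, and for small $\sigma$, $\mathrm{Cond}_2$ holds with $\rho=\frac5{16\sigma}-c\sqrt{\ln q}$.

The set $F(\mathcal B_r)$ lies on the first axis, and $F(3/5)=(0,3/5)$. Hence $\hat x\notin\mathcal B_r$ whenever $\varepsilon_1^2+(\varepsilon_2-3/5)^2<\varepsilon_2^2$. This open set contains $(0,0.31)$, so
$$\liminf_{\sigma\to0}\sigma^2\ln\mathbb P(\hat x\notin\mathcal B_r)\ge-\frac{0.31^2}2>-\frac{(5/16)^2}2=\lim_{\sigma\to0}\sigma^2\ln e^{-\rho^2/2}.$$
The claimed bound therefore fails for small $\sigma$. ∎
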